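# KKT-Gap Triggering Attains the Optimal Regret–Communication Trade-off in Distributed Online Convex Optimization with Nonseparable Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When costs and constraints depend jointly on the actions of all agents, each agent needs a belief about the joint action, and keeping it current takes communication. Existing online methods for this setting, including the KKT-perturbation trigger of Pan, Li, Guo, and Chen, send a number of messages linear in the horizon $T$. We determine how many are needed. In any fixed dimension, with Lipschitz gradients and an oblivious environment, the best joint bound on regret and cumulative constraint violation attainable with $M$ expected messages is $\tilde\Theta(\sqrt T+T/M^{3/2})$. Without coupled constraints it is $\tilde\Theta(\sqrt T+T/M^{2})$. Near-optimal learning therefore takes $\tilde\Theta(T^{1/3})$ and $\tilde\Theta(T^{1/4})$ messages, respectively. For $\alpha$-Hölder gradients, the two exponents of $M$ become $\min\{1+\alpha,3/2\}$ and $1+\alpha$. The upper bounds need no Slater condition and come from a randomized trigger driven by each agent's share of a KKT gap. Both randomization and dependence on feedback are necessary: deterministic protocols, and schedules drawn in advance, need $\tilde\Omega(\sqrt T)$ messages.

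## I. Introduction

In distributed online convex optimization, networked agents repeatedly choose local actions and are judged by a global cost and by shared long-term constraints [4]. When these functions are nonseparable, the partial gradient of one agent depends on the actions of the others. The usual remedy is to let every agent hold a belief about the joint action and exchange it in every round. This gives $O(\sqrt T)$ regret with $T$ messages per agent [2], [3].

Pan, Li, Guo, and Chen [1] proposed to transmit at random, with a probability that reflects the effect of stale information on the local KKT operator. They obtain $O(T^{2/3})$ regret and cumulative constraint violation (CCV), and in their experiments the rule beats periodic and uniformly random activation. Their analysis rests on a constant lower bound on the activation probability, so the number of messages is still linear in $T$. This leaves two questions open. How much communication does nonseparable coupling require? Is a randomized, KKT-driven trigger provably better than the alternatives?

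We answer both. Our main observation is that the KKT gap at a common cached belief plays two roles. It bounds the probability with which a lazily sampled belief must be replaced. It also measures a cost reduction that the agents can collect *without communicating*, by moving slightly away from the belief. The probability is linear in the gap, whereas the reduction is quadratic. A network that triggers often has therefore earned negative regret, and this pays for restarting with a less sensitive trigger.

The contributions are the following.

- *KKT-gap triggering:* On any connected graph, with time-varying nonseparable costs and constraints, $M$ expected messages suffice for $\tilde O(\sqrt T+TM^{-\gamma})$ regret and CCV (Thm. IV.5). For $\alpha$-Hölder gradients and $m$ coupled constraints,
$$
\gamma=\begin{cases}1+\alpha,& m=0,\\ \min\{1+\alpha,\,3/2\},& m\ge1.\end{cases}\tag{1}
$$
In the setting of [1], $\tilde O(T^{1/3})$ messages give $\tilde O(\sqrt T)$ regret and CCV. The $O(T^{2/3})$ guarantee of [1] needs only $\tilde O(T^{2/9})$ messages.
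- *Matching lower bounds:* No protocol has a better exponent, even with shared randomness and messages of unlimited size (Thm. V.1).
- *Separation from other triggers:* Every deterministic protocol, and every schedule that ignores the feedback, has regret $\Omega(T/M)$ on quadratic costs (Thm. V.2). This covers deterministic state-variation thresholds and both types of baseline used in [1].

**Related works.** The online nonseparable model is due to Lee, Nedić, and Raginsky [2], and constraints were added in [3]. Communication limits have been studied for distributed experts [10] and for sums of private losses [11], [12], where the information structure is different. The closest technical work concerns a centralized learner that may switch its action $M$ times. Its optimal regret in fixed dimension is $\tilde\Theta(\sqrt T+T/M)$ against oblivious losses [5]–[8] and $\Theta(T/\sqrt M)$ against adaptive ones [9]. Hence a method that freezes the joint action between messages needs about $\sqrt T$ of them. The faster rate $\tilde O(T/M^2)$ in [8] requires strong convexity, which we do not assume.

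Several ingredients are borrowed. The belief follows the shrinking dartboard of [5], in the continuous form of [6]. Its distributed implementation uses thinning [15] and independent local vetoes, as in the factorized Metropolis filter [14]. That smoothness makes staleness a second-order error is familiar from delayed stochastic optimization [13]. The geometric reweighting of cost against constraints parallels the exponential potential of [16]. The random-sign lower bounds adapt constructions in [5], [7], [8], and the deterministic one adapts the orthogonal adversary of [9].

## II. Problem Formulation

There are $N\ge2$ agents on a known, connected, undirected graph. In round $t\le T$, with $T\ge3$, the agents may first communicate. Agent $i$ then chooses $a_{i,t}\in\mathcal A_i\subset\mathbb R^{d_i}$. The joint action $a_t$ lies in $\mathcal A=\prod_i\mathcal A_i\subset\mathbb R^d$ and is evaluated by a cost $f_t:\mathcal A\to\mathbb R$ and constraints $g_t:\mathcal A\to\mathbb R^m$. The sequence $(f_t,g_t)$ is arbitrary but fixed in advance. We use the criteria of [1]:
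$$
\operatorname{Reg}(T)=\sum_{t=1}^T[f_t(a_t)-f_t(a^\star)],\qquad
\operatorname{CCV}_l(T)=\Big[\sum_{t=1}^Tg_{l,t}(a_t)\Big]_+ .
$$
Here $a^\star$ minimizes $\sum_tf_t$ among the points that satisfy $g_t\preceq0$ for all $t$.

**Assumption II.1.** (i) Each $\mathcal A_i$ is compact and convex with nonempty interior, and $\mathcal A$ has diameter at most 1.

(ii) The functions $f_t$ and $g_{l,t}$ are convex and differentiable, with $\|\nabla f_t\|\le1$, $\sum_l\|\nabla g_{l,t}\|\le1$, and $\|g_t\|_1\le1$. For a known $\alpha\in(0,1]$, each of these functions $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(x')\|\le\|x-x'\|^\alpha$.

(iii) Some point of $\mathcal A$ satisfies $g_t\preceq0$ for all $t$.

Other constants reduce to these by rescaling. The assumptions of [1] are the case $\alpha=1$ together with a Slater condition.

*Feedback.* If every agent saw all of $f_t$, each could simulate a centralized learner in silence. We therefore give agent $i$, after round $t$, only the local KKT operator of [1],
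$$
\mathcal B^{\rm loc}_{i,t}(x,\lambda)=\operatorname{col}\big(\nabla_{a_i}f_t(x)+\nabla_{a_i}g_t(x)^\top\lambda,\ -g_t(x)\big).
$$
The agent may store this map and evaluate it later at any point. Our algorithm uses this memory, whereas [1] keeps only the latest operator.

*Communication.* A message is a broadcast by one agent to its neighbors. A protocol has *budget* $M\in\mathbb N$ if, on every admissible sequence, the network sends at most $M$ messages in expectation. Define
$$
R^\star(T,M)=\inf_{\text{budget }M}\ \sup_{(f_t,g_t)}\ \max\Big\{\mathbb E\operatorname{Reg}(T),\ \max_l\mathbb E\operatorname{CCV}_l(T)\Big\}.
$$
Our upper bound uses at most one message per agent per round. Each holds $O(d+m)$ real numbers and travels one hop. Our lower bounds allow arbitrary exchanges within a round.

*Notation.* $\Pi_{\mathcal S}$ is Euclidean projection, $[\cdot]_+$ acts componentwise, and $\log$ is the natural logarithm. Dropping an agent index from a block vector stacks the blocks. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$, with the network and action sets fixed. When $m=0$, all constraint terms are zero.

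## III. Gap-Triggered Communication

We first describe the protocol in terms of *meetings*, at which the agents compute jointly and instantly. Theorem IV.5 replaces meetings by messages.

Fix an integer $K\in[1,\sqrt T]$ and put
$$
h=\lceil T/K^2\rceil,\qquad \theta=64\big(hK^{2-\gamma}+K\sqrt h\big),\qquad P=3+(d+1)\log T .
$$
Pad the sequence with zero functions to length $K^2h\le2T$, and split it into $K^2$ *blocks* $I_k$ of $h$ rounds. Write $F_k=\sum_{t\in I_k}f_t$ and $G_k=\sum_{t\in I_k}g_t$. We have $\theta\le128(\sqrt T+TK^{-\gamma})$, and by (1),
$$
\theta\ge64hK^{1-\alpha}\ge 64h,\qquad \theta\ge64K\sqrt h,\qquad \theta\ge64h\sqrt K\ \text{ if }m\ge1.\tag{2}
$$

Consecutive blocks form *stages* $j=0,1,\dots$. Stage $j$ weights the cost by $\omega=2^{-j}$. It is divided into *epochs* of $K$ blocks, counted from its first block $k_0$. During block $k$, all agents hold the same belief $z_k\in\mathcal A$ and multiplier $\lambda_k\in[0,1]^m$. A stage opens with a meeting that draws $z_{k_0}$ uniformly from $\mathcal A$ and sets $\lambda_{k_0}=0$.

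*Local moves.* For $t\in I_k$, let
$$b_{i,t}=\omega\nabla_{a_i}f_t(z_k)+\nabla_{a_i}g_t(z_k)^\top\lambda_k,$$
so that $\|b_t\|\le2$. If $t$ is the $s$th round of the block, agent $i$ plays
$$
a_{i,t}=\Pi_{\mathcal A_i}\Big[z_{i,k}-\frac{8h}{\theta(h+s)}\sum_{t'\in I_k,\ t'<t}b_{i,t'}\Big].\tag{3}
$$
Write $w_t=a_t-z_k$ for the joint displacement.

*KKT-gap triggering.* At the end of the block, agent $i$ computes
$$
r_{i,k}=\max_{x_i\in\mathcal A_i}\Big\langle\sum_{t\in I_k}b_{i,t},\,z_{i,k}-x_i\Big\rangle,\qquad
\rho_k=\|[G_k(z_k)]_+\|_1-\lambda_k^\top G_k(z_k).
$$
The first quantity measures the failure of stationarity in the agent's coordinates. The second measures the failure of feasibility and complementarity. Both are nonnegative, with $r_k:=\sum_ir_{i,k}\le2h$ and $\rho_k\le h$. Independently of the others, agent $i$ *fires* with probability
$$
p_{i,k}=1-\exp\big(-(r_{i,k}+\rho_k/N)/\theta\big).\tag{4}
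$$
This has the form of the rule in [1], with a different score and no activation floor. Some agent fires with probability $\bar p_k=1-e^{-(r_k+\rho_k)/\theta}$.

To describe the response, define
$$
\Phi_k=\omega F_k+\|[G_k]_+\|_1,\qquad \psi_k=\Phi_k-\min_{\mathcal A}\Phi_k,\qquad \pi_k=1-e^{-\psi_k(z_k)/\theta}.
$$
Let $\mu_k$ be the probability measure with density $Z_k^{-1}\exp(-\theta^{-1}\sum_{k_0\le k'<k}\psi_{k'})$ relative to the uniform distribution on $\mathcal A$. If some agent fires, the agents meet. With probability $\pi_k/\bar p_k$ they then *discard* the belief and draw $z_{k+1}\sim\mu_{k+1}$ afresh. In all other cases $z_{k+1}=z_k$.

No agent can compute $\pi_k$ alone. The next result shows that the local scores dominate it.

**Proposition III.1 (Validity of the trigger).** We have $0\le\psi_k(z_k)\le r_k+\rho_k$. Hence $\pi_k\le\bar p_k$, and the belief is discarded with conditional probability exactly $\pi_k$.

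*Proof.* For $x\in\mathcal A$, convexity and $\lambda_k\in[0,1]^m$ give
$$
\Phi_k(x)\ge\omega F_k(x)+\lambda_k^\top G_k(x)\ge\omega F_k(z_k)+\lambda_k^\top G_k(z_k)-r_k=\Phi_k(z_k)-\rho_k-r_k.\qquad\blacksquare
$$

*Multiplier update.* Let
$$
c_k=\sum_{t\in I_k}\nabla g_t(z_k)w_t,\qquad y_k=c_k+\frac{2\rho_k}{\theta}G_k(z_k).
$$
The vector $c_k$ is a sum of locally known terms. At the end of each epoch the agents meet, learn the sum of $c_k$ over the epoch, and set
$$
\lambda\leftarrow\Pi_{[0,1]^m}\Big[\lambda+\theta^{-1}\sum_{k\in\text{epoch}}y_k\Big].\tag{5}
$$

*Ending a stage.* Agent $i$ records the *energy*
$$
E_{i,k}=\frac1h\sum_{t\in I_k}\|w_{i,t}\|^2+\frac{r_{i,k}^2+\rho_k^2}{\theta^2}.
$$
The stage ends after the first block at which one of the following holds, with sums taken over the current stage:

- **(S1)** Some agent has $\sum_kE_{i,k}\ge128P$.
- **(S2)** Some component of $\widehat V=\sum_kG_k(z_k)+\sum_{k\in\text{completed epochs}}c_k$ is at least $5P\theta$.

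Both conditions can be checked locally. An agent that detects one calls the meeting that opens the next stage.

## IV. Regret and Constraint Violation Analysis

Put
$$
D_k=\frac1h\sum_{t\in I_k}\|w_t\|^2,\qquad E_k=D_k+\frac{r_k^2+\rho_k^2}{\theta^2},\qquad v_k=G_k(z_k)+c_k .
$$
Then $E_k\ge E_{i,k}$ for every $i$, and $v_k$ is the linearized constraint value of block $k$. The first lemma quantifies what the local moves earn and bounds their linearization error.

**Lemma IV.1.** In every block,
$$
\sum_{t\in I_k}\langle b_t,w_t\rangle\le-\frac{2r_k^2}{\theta}-\frac{\theta D_k}{16}+\frac{16h}{\theta},\qquad
\sum_{t\in I_k}\|w_t\|^{1+\alpha}\le\frac\theta{64}\big(K^{-2}+D_k\big).
$$

In the next two lemmas, we condition on the history before a stage opens at block $k_0$, and $\tau$ denotes its last block. Since $\tau$ depends on the sampled beliefs, the usual fixed-horizon bound for exponential weights does not apply. Stopping turns out to cost only a logarithm.

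**Lemma IV.2.** We have
$$
\mathbb E\sum_{k=k_0}^{\tau}\Big(\min_{\mathcal A}\Phi_k+\theta\pi_k-\omega F_k(a^\star)\Big)\le(P-1)\theta .
$$

Combining these lemmas with the multiplier update shows that large energy or large violation forces negative regret.

**Lemma IV.3.** Let $\operatorname{Reg}^{(j)}$ be the regret against $a^\star$ during stage $j$, and let $V=\max_l[\sum_{k=k_0}^\tau v_{l,k}]_+$. Then
$$
\mathbb E\Big[2^{-j}\operatorname{Reg}^{(j)}+V+\frac\theta{32}\sum_{k=k_0}^\tau E_k\Big]\le P\theta .
$$

The thresholds in (S1) and (S2) are set so that, in expectation, a stopped stage pays for its successor.

**Theorem IV.4 (Regret, violation, and meetings).** Let $L=3+\log_2T$. Under Assumption II.1, the protocol of Section III satisfies
$$
\mathbb E\operatorname{Reg}(T)\le P\theta,\qquad \mathbb E\max_l\operatorname{CCV}_l(T)\le7NLP\theta,
$$
and holds at most $20NKL\sqrt P$ meetings in expectation.

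A meeting can be carried out with a number of messages polynomial in $d$ and $\log T$. This yields the main upper bound.

**Theorem IV.5 (Upper bound).** There is a universal polynomial $Q$ such that, under Assumption II.1, on every connected graph and for every $M\ge1$,
$$
R^\star(T,M)\le Q(d,\log T)\,\big(\sqrt T+TM^{-\gamma}\big).
$$

## V. Communication Lower Bounds

The two exponents in (1) have different causes. With cost coupling alone, one agent sees a weak trend that the other must follow. The informed agent can exploit the trend by itself only as far as the smoothness of the coupling allows. With a coupled constraint, the agents' marginal costs can follow a common random walk and briefly separate. Neither agent can detect the separation from its own feedback while it lasts.

**Theorem V.1 (Matching lower bound).** For every network and all action sets as in Assumption II.1, there is $c>0$, depending only on $\mathcal A_1$ and $\mathcal A_2$, such that
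$$
R^\star(T,M)\ge c\big(\sqrt T+TM^{-\gamma}\big)\qquad\text{for all }T\ge3,\ M\ge1.
$$
This holds even if the constraints are affine, time-invariant, and strictly feasible. Consequently,
$$
R^\star(T,M)=\tilde\Theta\big(\sqrt T+TM^{-\gamma}\big).
$$

The last result identifies what a protocol needs in order to beat $T/M$.

**Theorem V.2 (Separation).** Let $N=2$, $m=0$, and $M\le T/4$. Consider the costs
$$f_t(x,y)=\langle\epsilon_t,x\rangle+\|x-y\|^2,\qquad\|\epsilon_t\|\le1,$$
where agents 1 and 2 choose $x$ and $y$ from the same set. In each case below, every protocol with budget $M$ has expected regret at least $T/(48M)$ on some sequence.

1. The set is $[-1,1]$, and messages may be sent only in a set of rounds that is drawn in advance and has expected size at most $M$.
2. The set is the unit ball of $\mathbb R^3$, and the protocol is deterministic.
3. The set is $[-n^{-1/2},n^{-1/2}]^n$ with $n=4M$, and the protocol is arbitrary.

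On the problems in parts 1 and 2, gap triggering reaches $\tilde O(\sqrt T)$ regret with $\tilde O(T^{1/4})$ messages, while the restricted protocols need $\tilde\Omega(\sqrt T)$. Part 3 shows that some polynomial dependence on $d$ in Theorem IV.5 is unavoidable.

## VI. Conclusion

We determined the trade-off between communication and learning under nonseparable coupling, in every fixed dimension and up to logarithmic factors. The result supports the design principle of [1]: a randomized trigger driven by the KKT operator is near-optimal, and it is polynomially better than all deterministic triggers and all schedules drawn in advance.

The guarantees hold in expectation, and they use the violation measure of [1], which allows cancellation across rounds. The algorithm stores past local operators and samples from log-concave distributions. It remains open whether one operator evaluation per round suffices for the same exponents. The sharp dependence on $d$, $N$, and $\log T$ is also open.

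## Appendix

### A. Proof of Lemma IV.1

Index the rounds of the block by $s=1,\dots,h$. Put $\kappa=\theta/(8h)$, $B_s=\sum_{s'\le s}b_{s'}$, and
$$
\Psi_s=\min_{w\in\mathcal A-z_k}\Big\{\langle B_s,w\rangle+\frac{\kappa(h+s)}2\|w\|^2\Big\},\qquad\Psi_0=0 .
$$
Since $\mathcal A$ is a product, (3) says that $w_s$ minimizes $\langle B_{s-1},w\rangle+\frac{\kappa(h+s)}2\|w\|^2$ over $\mathcal A-z_k$. The value at $w_s$ is at least $\Psi_{s-1}+\frac\kappa2\|w_s\|^2$. Strong convexity therefore gives, for every feasible $w$,
$$
\langle B_s,w\rangle+\frac{\kappa(h+s)}2\|w\|^2\ge\Psi_{s-1}+\frac\kappa2\|w_s\|^2+\langle b_s,w_s\rangle+\langle b_s,w-w_s\rangle+\frac{\kappa h}2\|w-w_s\|^2 .
$$
As $\|b_s\|\le2$, the last two terms sum to at least $-2/(\kappa h)$. Minimizing over $w$ and summing over $s$ yields
$$
\sum_s\langle b_s,w_s\rangle+\frac{\theta D_k}{16}\le\Psi_h+\frac{16h}\theta .
$$
Choose $x\in\mathcal A$ with $\langle B_h,z_k-x\rangle=r_k$, and let $u=4r_k/\theta\le1$. The point $w=u(x-z_k)$ shows that $\Psi_h\le-ur_k+\theta u^2/8=-2r_k^2/\theta$. This proves the first claim.

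Considering the cases $\|w\|\le1/K$ and $\|w\|>1/K$ gives
$$\|w\|^{1+\alpha}\le K^{1-\alpha}(K^{-2}+\|w\|^2).$$
Summing over the block and using (2) proves the second claim. $\blacksquare$

### B. Proof of Lemma IV.2

Given $j$ and $k_0$, the functions $\psi_k$ and the numbers $1=Z_{k_0}\ge Z_{k_0+1}\ge\cdots$ are deterministic, because the sequence is fixed in advance. For the analysis, continue the belief process to the last block, ignoring the stopping rules. The multipliers and energies are functions of the beliefs, so the event $\{\tau\ge k\}$ is determined by $z_{k_0},\dots,z_{k-1}$.

Let $J_{k_0}=1$. For $k>k_0$, let $J_k$ indicate a discard after block $k-1$. Proposition III.1 gives
$$
\mathbb E\sum_{k=k_0}^\tau\pi_k=\mathbb E\sum_{k=k_0}^\tau J_{k+1}\le\mathbb E\sum_{k=k_0}^\tau J_k.\tag{6}
$$

Suppose $J_k=1$, and condition on everything before the draw of $z_k$. The probability that this belief is still kept after block $k'\ge k$ is
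$$
\int\exp\Big(-\theta^{-1}\sum_{s=k}^{k'}\psi_s\Big)\,d\mu_k=\frac{Z_{k'+1}}{Z_k}.
$$
If it is discarded after block $k'$, put $Y_k=\min\{\log(Z_k/Z_{k'+1}),\log T\}$. If it is never discarded, put $Y_k=\log T$.

For $0\le u<\log T$, the event $Y_k\le u$ requires a discard after some block $k'$ with $Z_{k'+1}/Z_k\ge e^{-u}$. Such blocks form an initial segment of $k,k+1,\dots$, so this event has probability at most $1-e^{-u}$. The conditional mean of $Y_k$ is thus at least $\int_0^{\log T}e^{-u}du=1-1/T$. There are at most $T$ blocks, so
$$
\mathbb E\sum_{k=k_0}^\tau J_kY_k\ge\mathbb E\sum_{k=k_0}^\tau J_k-1.\tag{7}
$$
On every path, the logarithms $\log(Z_k/Z_{k'+1})$ belonging to all draws but the last telescope. Hence
$$
\sum_{k=k_0}^\tau J_kY_k\le\log(1/Z_{\tau+1})+\log T.\tag{8}
$$

Finally, $\sum_{k=k_0}^\tau\psi_k$ is $4T$-Lipschitz, and the set $a^\star+(\mathcal A-a^\star)/T$ has uniform measure $T^{-d}$. Restricting the integral $Z_{\tau+1}$ to this set gives
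$$
\theta\log(1/Z_{\tau+1})\le\sum_{k=k_0}^\tau\psi_k(a^\star)+4+\theta d\log T.\tag{9}
$$
Feasibility of $a^\star$ implies $\psi_k(a^\star)=\omega F_k(a^\star)-\min\Phi_k$. Combining (6)–(9) with $4\le\theta$ proves the lemma. $\blacksquare$

### C. Proof of Lemma IV.3

Let $\nu\in\mathbb R^m$ be zero or a coordinate unit vector. Hölder continuity of the gradients gives
$$
\phi(a_t)\le\phi(z_k)+\langle\nabla\phi(z_k),w_t\rangle+\|w_t\|^{1+\alpha},\qquad\phi\in\{f_t,g_{l,t}\}.\tag{10}
$$
By the definitions of $b_t$ and $c_k$, the bound $\omega\le1$, and Lemma IV.1,
$$
\omega\sum_{t\in I_k}f_t(a_t)+\nu^\top c_k\le\omega F_k(z_k)+(\nu-\lambda_k)^\top c_k-\frac{2r_k^2}\theta-\frac{3\theta D_k}{64}+\frac\theta{32K^2}.\tag{11}
$$
Here we used $16h/\theta\le\theta/(256K^2)$, which follows from (2).

Write $G=G_k(z_k)$ and $\delta=2\rho_k/\theta\in[0,1]$. Since $\nu^\top G\le\|[G]_+\|_1$ and $\lambda_k^\top G=\|[G]_+\|_1-\rho_k$,
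$$
\begin{aligned}
\nu^\top G&=(1-\delta)\nu^\top G+\delta\lambda_k^\top G+\delta(\nu-\lambda_k)^\top G\\
&\le\|[G]_+\|_1-\frac{2\rho_k^2}\theta+\delta(\nu-\lambda_k)^\top G.
\end{aligned}\tag{12}
$$
The inequality $u\le1-e^{-u}+u^2/2$ for $u\ge0$ and Proposition III.1 give
$$
\Phi_k(z_k)\le\min\Phi_k+\theta\pi_k+\frac{r_k^2+\rho_k^2}\theta.\tag{13}
$$
Adding (11) and (12) and applying (13), we obtain
$$
\omega\sum_{t\in I_k}f_t(a_t)+\nu^\top v_k\le\min\Phi_k+\theta\pi_k+\langle\nu-\lambda_k,y_k\rangle-\frac{3\theta}{64}E_k+\frac\theta{32K^2}.\tag{14}
$$

It remains to bound the multiplier term when $m\ge1$. We have $\|c_k\|_1\le\sum_{t\in I_k}\|w_t\|\le h\sqrt{D_k}$ and $\|G\|\le h$, so $\|y_k\|^2\le8h^2E_k$. Apply nonexpansiveness of the projection in (5) to each epoch, including a final incomplete one, and sum. By Cauchy–Schwarz and (2),
$$
\begin{aligned}
\sum_k\langle\nu-\lambda_k,y_k\rangle&\le\frac\theta2\|\nu\|^2+\frac1{2\theta}\sum_{\rm epochs}\Big\|\sum_{k\in\text{epoch}}y_k\Big\|^2\\
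&\le\frac\theta2+\frac{4Kh^2}\theta\sum_kE_k\le\frac\theta2+\frac\theta{1024}\sum_kE_k .
\end{aligned}
$$
Sum (14) over the at most $K^2$ blocks of the stage. All these inequalities hold on every path, so we may maximize over $\nu$:
$$
\omega\sum_{k=k_0}^\tau\sum_{t\in I_k}f_t(a_t)+V+\frac\theta{32}\sum_{k=k_0}^\tau E_k\le\sum_{k=k_0}^\tau(\min\Phi_k+\theta\pi_k)+\theta .
$$
Subtract $\omega\sum_kF_k(a^\star)$, take expectations, and apply Lemma IV.2. $\blacksquare$

### D. Proof of Theorem IV.4

*Bounds within a stage.* Each $E_{i,k}$ is at most 2. By (S1), every agent's total energy in a stage is at most $128P+2\le129P$. In particular, $\sum_kD_k\le129NP$.

Suppose $m\ge1$. At any block end, $\sum_kv_k-\widehat V$ is the sum of $c_k$ over the incomplete epoch. Using (2) and $N\le d\le P$,
$$
\Big\|\sum_kv_k-\widehat V\Big\|_1\le h\sqrt{129KNP}\le P\theta.\tag{15}
$$
A stage stopped by (S2) therefore has $V\ge4P\theta$. A stage stopped by (S1) has $\frac\theta{32}\sum_kE_k\ge4P\theta$.

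*Regret.* Let $\chi_j$ be the probability that stage $j$ opens, and set $\operatorname{Reg}^{(j)}=0$ if it does not. Stage $j+1$ opens only if stage $j$ is stopped. Lemma IV.3 thus gives
$$
2^{-j}\,\mathbb E\operatorname{Reg}^{(j)}\le P\theta(\chi_j-4\chi_{j+1}).\tag{16}
$$
There are at most $K^2$ stages and $\chi_0=1$, so
$$
\mathbb E\operatorname{Reg}(T)\le P\theta\sum_j\big(2^j\chi_j-2^{j+1}\chi_{j+1}\big)=P\theta .
$$

*Number of stages.* We always have $\operatorname{Reg}^{(j)}\ge-T$. If $2^j\ge T$, the left side of (16) is at least $-\chi_j$, which forces $\chi_{j+1}\le\chi_j/2$. The expected number of stages is therefore at most $\lceil\log_2T\rceil+2\le L$.

*Violation.* Rule (S2) was not met before the last block of a stage. By (15), $\sum_{k=k_0}^{\tau-1}v_{l,k}\le6P\theta$. The last block adds at most $h$ to the true constraint sum. By (10) and Lemma IV.1, the sum of $g_{l,t}(a_t)$ over the stage is at most
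$$
6P\theta+\frac\theta{64}(1+129NP)+h\le7NP\theta .
$$
This holds for every $l$ on every path. Multiplying by the expected number of stages gives the claim.

*Meetings.* We have $\bar p_k\le(r_k+\rho_k)/\theta$. Cauchy–Schwarz over at most $K^2$ blocks and the energy bound give, in each stage,
$$
\sum_k\bar p_k\le(N+1)K\sqrt{129P}\le18NK\sqrt P .
$$
In addition, there are at most $K$ epoch meetings in total and one opening meeting per stage. The expected total is at most $18NKL\sqrt P+K+L\le20NKL\sqrt P$. $\blacksquare$

### E. Proof of Theorem IV.5

We use the following standard oracle results.

**Fact ([17], [18]).** Let $\mathcal A\subset\mathbb R^d$ be a known convex body. Let $U$ be a continuous convex function on $\mathcal A$, given by an evaluation oracle, with $\max U-\min U\le U_0$ for a known $U_0\ge2$. For $\delta\in(0,1/2)$, a number of evaluations polynomial in $d$ and $\log(U_0/\delta)$ suffices to (i) compute $\min U$ within $\delta$, and (ii) draw a point whose law is within total variation distance $\delta$ of the density proportional to $e^{-U}$.

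Part (i) is the ellipsoid method. For (ii), ellipsoid rounding of a sublevel set makes the distribution $\operatorname{poly}(d)$-rounded, after which [18, Cor. 1.2] or [19, Thm. 1.6] applies.

*Implementing a meeting.* Fix a spanning tree rooted at agent 1 and a point $x^0\in\mathcal A$. For any sum $F$ of past costs,
$$
F(x)-F(x^0)=\sum_{i=1}^N\int_0^1\big\langle\nabla_{a_i}F(x^0+u(x-x^0)),\,x_i-x_i^0\big\rangle\,du .
$$
Agent $i$ can compute the $i$th term from its stored operators, and the root knows every past $g_t$. By sending $x$ down the tree and summing upward, the root evaluates $\Phi_k$, or the potential of $\mu_{k+1}$, up to an irrelevant additive constant. One evaluation takes $O(N)$ rounds and messages. These functions are convex and have oscillation at most $4T$.

A meeting starts with a flooded alarm. The root collects $r_k$, flags showing why the meeting was called, and, at an epoch end, the sum of the $c_k$. It applies the Fact with $\delta=T^{-3}$ to estimate $\psi_k(z_k)$, and clips the estimate to $[0,r_k+\rho_k]$. It then tosses the discard coin and samples a new belief as required, and broadcasts the outcome. Since $N\le d$, a meeting takes at most $\Delta=\operatorname{poly}(d,\log T)$ rounds and messages.

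*Approximation error.* Each block's discard probability, and the law of each draw, is accurate within $T^{-3}$. The approximate and exact protocols can therefore be coupled to agree except with probability $3T^{-2}$. The exceptional event adds $O(1)$ to the expected regret and CCV, and at most $3N$ to the expected number of messages.

*Latency.* Suppose $h\ge\Delta$, so that a meeting finishes within the next block. Until an agent learns the outcome, it acts as if the cached state were unchanged. It then uses its stored operators to recompute the ideal $b_{i,t}$ and $w_{i,t}$ for the elapsed rounds, and continues on the ideal trajectory. Each meeting alters at most $\Delta$ joint actions. Each altered action changes the cost and every constraint by at most 1.

*Choice of $K$.* Put $Q_0=20NL\sqrt P\,\Delta+3N$ and
$$
K=\big\lfloor\min\{M/Q_0,\ \sqrt{T/\Delta}\}\big\rfloor .
$$
If $K\ge1$, then $h\ge\Delta$, and the expected number of messages is at most $Q_0K\le M$. The expected regret and CCV are at most $7NLP\theta+Q_0\sqrt T+O(1)$. Since $1\le\gamma\le2$,
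$$
TK^{-\gamma}\le4Q_0^2\,TM^{-\gamma}+2\sqrt{\Delta T}.
$$
The claim now follows from $\theta\le128(\sqrt T+TK^{-\gamma})$.

If $K=0$, the agents play a fixed point in silence. Regret and CCV are then at most $T\le Q_0^2TM^{-\gamma}+\sqrt{\Delta T}$. $\blacksquare$

### F. Proof of Theorem V.1

Let $x$ and $y$ be affine functions of $a_1$ and $a_2$, respectively, each with range $[-1,1]$. The instances depend only on $x$ and $y$, and they satisfy Assumption II.1 after multiplication by a constant. Unused constraints are small negative constants. We draw the sequence at random, independently of the protocol's random seeds, so a lower bound on average holds for some fixed sequence. All signs below are independent and uniform on $\{\pm1\}$.

A sum of $n$ signs has expected absolute value at least $\sqrt{n/3}$. The costs $f_t=\sigma_tx$ therefore force regret $\sqrt{T/3}$. This also proves the theorem whenever the number $n$ chosen below exceeds $T$, since then $TM^{-\gamma}=O(\sqrt T)$.

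Split the first $nH$ rounds into $n$ *periods* of length $H=\lfloor T/n\rfloor\ge T/(2n)$. Call a period *active* if a message is sent during it. At most $M$ periods are active in expectation. Let $x_t^0$ and $y_t^0$ be the actions that agents 1 and 2 would take, given their histories at the start of the period, if they received no message during it. In an inactive period these are the true actions.

Suppose a sign $\sigma_k$ first enters the costs in period $k$ and does not affect agent 2's feedback. Then $y_t^0$ is independent of $\sigma_k$ in that period, so
$$
\mathbb E\sum_{t\in\text{period }k}\sigma_ky_t\ge-2H\,\mathbb P(\text{period }k\text{ is active}).\tag{17}
$$
This bound accounts for any information conveyed by silence.

*The exponent $1+\alpha$.* Take $n=48M^2$ and $\beta=(48M)^{-\alpha}$. In period $k$, let
$$
f_t=\beta\sigma_kx+|x-y|^{1+\alpha},
$$
and let $f_t=0$ after the last period. Agent 2's feedback does not depend on the signs. Since $\beta u-u^{1+\alpha}\le\beta^{1+1/\alpha}$ for $u\ge0$, we have $f_t\ge\beta\sigma_ky-\beta^{1+1/\alpha}$. The better of the two points $x=y=\pm1$ has total cost $-\beta H|\sum_k\sigma_k|$. By (17),
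$$
\mathbb E\operatorname{Reg}(T)\ge\beta H\big(\sqrt{n/3}-2M-n\beta^{1/\alpha}\big)=\beta HM=\Omega\big(TM^{-1-\alpha}\big).
$$

*The exponent $3/2$.* Let $m\ge1$ and $g_{1,t}=x-y$. Take $n=32M$ and $\beta=1/(2\sqrt n)$. From signs $\xi_k,\xi'_k$, define a martingale by
$$
u_0=2,\qquad u_k=u_{k-1}+\beta_k(\xi_k+\xi_k'),\qquad\beta_k=\beta\,\mathbf 1\{|u_{k-1}-2|<1\}.
$$
Then $u_k\in[0,4]$. By Chebyshev's inequality, $\mathbb P(\beta_k=0)\le2n\beta^2=1/2$.

In period $k$ the cost is $f_t=q_ky-p_kx$, and after the last period it is $u_n(y-x)$. Agent 1 observes $p_k$ and agent 2 observes $q_k$. The *reference* sequence has
$$p_k=q_k=u_{k-1}+\beta_k\xi_k$$
for all $k$. The *hard* sequence differs in one uniformly chosen period $k^*$, where $q_{k^*}=u_{k^*-1}+\beta_{k^*}\xi'_{k^*}$.

A period is active exactly when some agent would send a message in it while receiving none. For period $k^*$, this event for agent 1 is the same under both sequences. The union of these events over the other agents has the same probability under both, as exchanging $\xi_{k^*}$ and $\xi'_{k^*}$ shows. The budget applies to the reference sequence, so under the hard sequence
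$$
\mathbb P(\text{period }k^*\text{ is active})\le2M/n=1/16.\tag{18}
$$

Under the hard sequence, for $t$ in period $k$, consider
$$
f_t(a_t)+u_ng_{1,t}(a_t)=(u_n-p_k)x_t-(u_n-q_k)y_t.\tag{19}
$$
The left side vanishes after the last period. Condition on $k^*$ and on the protocol's seeds.

If $k\ne k^*$, the actions are determined by $\xi_k$ and the signs of earlier periods. Given these, $u_n$ has mean $p_k=q_k$, so (19) has mean zero.

If $k=k^*$, conditioning on all signs through period $k$ shows that (19) has the same mean as $\beta_k(\xi'_kx_t-\xi_ky_t)$. With $(x_t^0,y_t^0)$ in place of $(x_t,y_t)$ this mean is zero, because $x_t^0$ does not depend on $\xi'_k$ and $y_t^0$ does not depend on $\xi_k$. The substitution changes the expression by at most $4\beta$, and only if the period is active. By (18), the expected sum of (19) over all rounds is at least $-\beta H/4$.

The better of the feasible points $x=y=\pm1$ has total cost $-H\beta_{k^*}|\xi_{k^*}-\xi'_{k^*}|$, whose mean is at most $-\beta H/2$. Since $0\le u_n\le4$,
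$$
\mathbb E\operatorname{Reg}(T)+4\,\mathbb E\operatorname{CCV}_1(T)\ge\beta H/4=\Omega\big(TM^{-3/2}\big).
$$
Taking the largest of the applicable bounds proves the theorem. $\blacksquare$

### G. Proof of Theorem V.2

Use $n=4M$ periods as in Appendix F, so that $H\ge T/(8M)$. Set $\epsilon_t=0$ wherever it is not specified. Completing the square gives
$$
f_t(x,y)\ge\langle\epsilon_t,y\rangle-\|\epsilon_t\|^2/4.\tag{20}
$$
In each case we compare with a point $x=y$ and show that the expected regret is at least $H/6$.

*Part 1.* Some period contains a scheduled round with probability at most $1/4$. In that period, let $\epsilon_t$ be a single random sign. The comparator has cost $-H$. By (17) and (20), the expected regret is at least $H-H/2-H/4=H/4$.

*Part 2.* The protocol is deterministic, so $y_t$ is determined by $\epsilon_1,\dots,\epsilon_{t-1}$, and the sequence can be built in advance by simulation. Let $\beta=1/(2\sqrt M)$.

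At the start of a period, let $S$ be the sum of all earlier $\epsilon_t$, and choose a two-dimensional subspace $W\perp S$. For each $y\in\mathbb R^3$, fix a unit vector $v(y)\in W$ orthogonal to $y$. The actions $y^0_t$ of the period are already determined, because agent 2's feedback does not depend on $\epsilon_t$. One of the two vectors $e$ of an orthonormal basis of $W$ satisfies
$$
\sum_{t\in\text{period}}|\langle v(y_t^0),e\rangle|\ge H/2 .
$$
Set $\epsilon_t=\pm\beta v(y_t)$, with the sign chosen so that $\langle\epsilon_t,e\rangle\ge0$.

Then $\langle\epsilon_t,y_t\rangle=0$ in every round. Each period's increment is orthogonal to $S$, so $\|S\|^2$ never decreases from one period to the next. In an inactive period it grows by at least $(\beta H/2)^2$, and at least $3M$ periods are inactive. The comparator's cost is minus the final value of $\|S\|$. By (20),
$$
\operatorname{Reg}(T)\ge\frac{\beta H}2\sqrt{3M}-\frac{nH\beta^2}4=\frac{\sqrt3-1}4H\ge\frac H6 .
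$$

*Part 3.* In period $k$, let $\epsilon_t=n^{-1/2}\sigma_ke_k$, where $e_k$ is the $k$th coordinate vector. The comparator has cost $-H$. Applying (17) to $\sqrt n$ times the $k$th coordinate of $y_t$ gives
$$\mathbb E\sum_t\langle\epsilon_t,y_t\rangle\ge-2HM/n=-H/2.$$
Also $\sum_t\|\epsilon_t\|^2/4=H/4$. By (20), the expected regret is at least $H/4$. $\blacksquare$
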